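# Strong Inertia Can Make Multiday Equilibria of the Bottleneck Model Chaotic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yin, and Lynch introduced the multiday user equilibrium (MUE) of commuters who plan ahead, receive daily logit taste shocks, and pay for changing their choices. For departure time choice, they left open whether the MUE is unique and how it behaves over long horizons. We show that it can be chaotic at a single Vickrey bottleneck with identical commuters and constant supply. Traffic alternates between two distinct rush hours, and the length of every spell can be prescribed freely within a range. There are then exponentially many MUEs whose between-day variation never fades. We prove this in two settings, both with large switching costs. The first allows any capacity, any positive noise level, and any penalties $0<\beta<\alpha\le\gamma$. It uses a sufficiently wide window, a fine time grid, and a switching cost that vanishes inside each of two suitably chosen time intervals. The second is the original model with linear switching costs, for specially chosen and extreme penalties. Both inertia and shocks are needed: the queue is the same every day if there are no switching costs, or if there are no shocks and switching costs obey the triangle inequality.

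## 1. Introduction

The bottleneck model of Vickrey (1969) predicts a single rush hour, repeated every day. Its equilibrium is essentially unique under broad conditions (Daganzo 1985, Lindsey 2004). Many adjustment processes fail to reach this equilibrium, but they describe commuters who merely react to the past. One may expect commuters who correctly foresee future traffic, and who dislike change, to settle down.

Wu, Yin, and Lynch (2022) provide a framework for testing this expectation. Their commuters minimize travel and switching costs over $N$ days, and an MUE is a pattern that reproduces itself from one horizon to the next. For route choice, they show that link flows approach stationary values in the middle or at the ends of a long horizon. For departure time choice, they prove existence and pose uniqueness and asymptotic behavior as open questions.

We show that uniqueness and eventual stationarity can both fail, and that the equilibria need not follow any fixed cycle. The following example explains how a queue can reward imitation.

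**A motivating example.** Suppose commuters have two routines. Those in routine $A$ leave first and arrive early. Those in routine $B$ queue directly behind them and mostly arrive late. Daily taste shocks shuffle the order within each routine.

Move one commuter from $A$ to $B$. She used to be ahead of everyone in $B$, and is now ahead of about half of them. Their mean delay falls by about half a service time, and a late commuter values delay at $\alpha+\gamma$. Delays in $A$ fall by at most one service time, and an early commuter values delay at $\alpha-\beta$. If $\gamma\ge\alpha$, joining $B$ therefore makes $B$ more attractive relative to $A$.

Within one day, this effect is too weak to overcome the taste shocks. With inertia, a choice lasts for many days and the effect accumulates. A migration toward $B$ can then justify itself, and so can a later migration back.

Our contributions are as follows.

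- For all penalties $0<\beta<\alpha\le\gamma$, every capacity, and every positive noise level, we construct a two-routine switching cost under which the MUE is chaotic. The window must be wide enough, the grid fine, and inertia strong (Theorem 1).
- We obtain the same conclusion in the exact departure time model of Wu, Yin, and Lynch, with strong inertia and extreme penalties (Theorem 2). This answers their uniqueness question in the negative and shows that MUEs need not become stationary over long horizons.
- We show that the phenomenon disappears without inertia. It also disappears without daily shocks, if switching costs obey the triangle inequality. Both statements allow heterogeneous commuters (Proposition 1).

Section 2 reviews related work and Section 3 states the model. Section 4 presents the main results, Section 5 develops the mechanism, and Section 6 concludes. All proofs are in the Appendix.

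## 2. Related Work

### 2.1. Day-to-day Departure Time Dynamics

The logit version of the bottleneck model goes back to de Palma et al. (1983). Guo, Yang, and Huang (2018), Iryo (2019), and Bar-Gera, Boyles, and Ravner (2026) prove that various myopic adjustment processes are unstable. Lamotte and Geroliminis (2021) relate instability to the failure of monotonicity of the cost map, which also underlies our example. For a related traffic model, Bressan, Harmon, and Marconi (2026) discuss simulations that suggest a chaotic attractor.

These studies concern motion outside equilibrium. In our trajectories, every forecast is correct and every policy is optimal.

### 2.2. Mean-Field Games

Monotone costs yield uniqueness and long-run stationarity under standard assumptions (Lasry and Lions 2007, Gomes, Mohr, and Souza 2010). When players like crowds, oscillating equilibria exist (Cirant 2019). The closest analysis is by Hajek and Livesay (2019). Their two-state, continuous-time, follow-the-crowd game has a conserved Hamiltonian, and the number of equilibria they find grows linearly with the horizon. Here the complementarity comes from a physical queue, and the number grows exponentially. Self-fulfilling fluctuations under perfect foresight are also familiar in economics (Grandmont 1985, Matsuyama 1991).

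Our proofs adapt ideas from dynamical systems. Chaining migrations resembles the separatrix map (Chirikov 1979) and the anti-integrable limit (Aubry and Abramovici 1990). To exclude an invariant curve, we use a Birkhoff-type ordering argument and track the curve's corners, as Bullett (1986) does for the piecewise linear standard map. The set comparison in Proposition 1 is in the spirit of Milchtaich (2000).

## 3. Model

### 3.1. Model Setting

A unit mass of identical commuters chooses among $M$ time slices $\mathcal S=\{s_0,s_0+h,\dots\}$. The bottleneck needs time $R$ to serve everyone. A departure distribution $\mu$ produces the delays
$$T(s_0)=0,\qquad T(s)=[T(s-h)+R\mu(s)-h]_+ . \tag{1}$$
This is the recursive form of the travel time function of Wu, Yin, and Lynch. In all equilibria we construct, the first slice is below capacity, so its treatment is immaterial.

The arrival time is $a(s)=s+T(s)$, and the desired arrival time is $r$. The travel cost is
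$$f(s,\mu)=G(a(s))-\alpha s,\qquad G(a)=\alpha a+\beta[r-a]_++\gamma[a-r]_+ ,$$
with $0<\beta<\alpha$ and $\gamma>0$. Changing from $s$ to $s'$ overnight costs $d(s,s')\ge0$, where $d(s,s)=0$. The daily shocks have logit parameter $\theta>0$.

### 3.2. Individual Behavior

Let $f_1,\dots,f_N$ be the anticipated cost vectors. Put $q_n=e^{-\theta f_n}$ and $K=e^{-\theta d}$. The logit Bellman equation with zero terminal value is solved by $e^{-\theta V_n}=q_nv_n$, where
$$v_N(s)=\sum_{s'}K(s,s'),\qquad v_n(s)=\sum_{s'}K(s,s')q_{n+1}(s')v_{n+1}(s').$$
For $0\le n<N$, the optimal policy is
$$\pi_n(s'|s)=K(s,s')q_{n+1}(s')v_{n+1}(s')/v_n(s).$$

### 3.3. Population Behavior

The policies are positive stochastic matrices. Hence exactly one sequence of distributions satisfies $\mu_{n+1}=\mu_n\pi_n$ and $\mu_0=\mu_N$, and it depends continuously on the costs. We call it the *response* to $(f_n)$.

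**Definition 1** (Wu, Yin, and Lynch). An MUE is a sequence $(\mu_n)$ that is the response to its own costs $f_n=f(\cdot,\mu_n)$.

## 4. Chaotic Multiday User Equilibria

### 4.1. Definition

We use "chaotic" in the sense of symbolic dynamics: every itinerary in a rich family is realized.

Fix positive integers $L_0,L^-,L^+,W$. A *schedule* is a sequence of days $\tau_1<\dots<\tau_{2p}$ with $\tau_1=N-\tau_{2p}=L_0$ and
$$|\tau_{i+1}-\tau_i-L^-|\le W\quad(i\text{ odd}),\qquad |\tau_{i+1}-\tau_i-L^+|\le W\quad(i\text{ even}).$$
Fix also levels $x^-<x^+$, an accuracy $0<\delta<(x^+-x^-)/2$, and a transition time $D\ge1$. A sequence $(m_n)$ *follows* the schedule if, for $\tau_i+D\le n\le\tau_{i+1}-D$, it lies within $\delta$ of $x^-$ when $i$ is odd and within $\delta$ of $x^+$ when $i$ is even.

**Definition 2.** Let $B\subset\mathcal S$. The model is *chaotic* for $(B,x^-,x^+,\delta)$ if there are integers as above, with $L^\pm\ge2W\ge6D$, such that for all large $N$ every schedule is followed by $m_n=\mu_n(B)$ in some MUE.

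### 4.2. Main Results

**Theorem 1.** *Let $0<\beta<\alpha\le\gamma$, $\theta>0$, $R>0$, and $r$ be arbitrary. Let the departure window be a bounded interval containing $[r-R,r]$. There are two adjacent time intervals and a constant $c_0>0$ such that the following holds for all sufficiently small $h$.*

*Let $A$ and $B$ be the slices in the two intervals. Let $d(s,s')=0$ if $s=s'$, if $s,s'\in A$, or if $s,s'\in B$, and let $d(s,s')=\epsilon$ otherwise. Then there are levels with $x^+-x^-\ge c_0$ such that, for each small $\delta>0$, the model is chaotic for $(B,x^-,x^+,\delta)$ whenever $\epsilon$ is sufficiently large.*

The amplitude $c_0$ does not shrink as the grid is refined or as inertia grows. The next result uses the original linear switching cost.

**Theorem 2.** *Let $\mathcal S=\{0,1,\dots,M-1\}$ with $M\ge4$, and let $R=16/5$, $\theta=1$, and $d(s,s')=\epsilon|s-s'|$. There is $x^-<0.01$ such that, for each small $\delta>0$ and all sufficiently large $\epsilon$, some penalties $0<\beta<\alpha<\gamma$ and some $r$ make the model chaotic for $(\{2\},x^-,0.68,\delta)$.*

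Here about two thirds of the commuters migrate back and forth. The penalties are extreme: the proof takes $\alpha=\epsilon^2$, a small constant $\alpha-\beta$, and $\gamma$ exponentially large in $\epsilon$.

**Corollary 1.** *In a chaotic model there are constants $c,L>0$ with the following property. For all large $N$ there are at least $e^{cN}$ MUEs, any two of which differ in $\mu_n(B)$ by at least $x^+-x^--2\delta$ on some day. In each of them, $\mu_n(B)$ varies by at least this amount within every $L$ consecutive days.*

### 4.3. Connection with the One-Day Equilibrium

For this subsection only, allow finitely many commuter types. Each has its own admissible slices, switching cost, and noise level. Each also has its own cost for every slice, assumed only to be a strictly increasing function of the delay in that slice.

**Proposition 1.**

*(a) Without switching costs, all days of all MUEs have the same delay profile.*

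*(b) Suppose there are no shocks, so that each commuter follows a least-cost sequence of slices from her initial slice. If all switching costs satisfy the triangle inequality, then every equilibrium has the same delay profile on days $1,\dots,N$. On these days, each commuter's travel cost exceeds her least available cost by at most $(\max d)/N$.*

The switching costs in both theorems satisfy the triangle inequality. The fluctuations therefore come from the combination of inertia and shocks.

## 5. System Patterns with Two Routines

Throughout this section, $J\subset(0,1)$ is a compact interval. The function $\Delta:J\to\mathbb R$ is continuous, strictly decreasing, and piecewise $C^2$ with finitely many kinks. It represents the scaled cost disadvantage of routine $B$ when its share is $m$.

### 5.1. Reduced Equations

Let $\Lambda>0$ be the scaled cost of changing routine. Put
$$k=e^{-\Lambda},\qquad \sigma(x)=\frac{e^x}{1+e^x},\qquad \kappa(\lambda)=\log\frac{e^\lambda+k}{1+ke^\lambda}.$$
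We study the following system, with residuals $e_n,e'_n$:
$$m_{n+1}=m_n+(1-m_n)\sigma(\lambda_n-\Lambda)-m_n\sigma(-\lambda_n-\Lambda)+e_n\qquad(0\le n<N),\tag{2}$$
$$\lambda_{n-1}=\kappa(\lambda_n)-\Delta(m_n)+e'_n\qquad(0<n<N).\tag{3}$$

Partition $\mathcal S$ into routines $A,B$ and a remainder $\mathcal O$. Write $q_n(A)=\sum_{s\in A}q_n(s)$, and likewise for $B$.

**Proposition 2.** *Suppose $K$ is symmetric and has identical rows within each routine. Suppose it equals $1$ on the diagonal and within each routine, equals $k$ between the routines, and is at most $k$ elsewhere. Assume $Mk\le1/2$, $2^N\min K\ge4$, and*
$$q_n(s)\le\tfrac14\min\{q_n(A),q_n(B)\}\qquad(s\in\mathcal O,\ 1\le n\le N).\tag{4}$$
*Let $\mu$ be the response. Write $v_n(A),v_n(B)$ for the common values of $v_n$ on the routines, and set*
$$\tilde m_n=\mu_n(B),\qquad \tilde\lambda_n=\log\frac{q_{n+1}(B)v_{n+1}(B)}{q_{n+1}(A)v_{n+1}(A)}.$$

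*(a) We have $\mu_n(\mathcal O)\le6Mk$. For $n\ge1$, $\mu_n$ is proportional to $q_n$ within each routine.*

*(b) Given any sequence $m_n\in J$, define $e_n,e'_n$ so that $(\tilde m,\tilde\lambda)$ satisfies (2)–(3), with $\Delta$ evaluated at the given $m_n$. Then, with absolute constants,*
$$e_n=O(Mk),\qquad e_n'=\Delta(m_n)-\log\frac{q_n(A)}{q_n(B)}+O(Mk).$$

*(c) If $(m,\lambda)$ solves (2)–(3) with these residuals, $m_0=m_N$, and $\lambda_{N-1}=\tilde\lambda_{N-1}$, then $m=\tilde m$.*

### 5.2. A Single Migration

For large $\Lambda$, a migration toward $B$ approximately obeys
$$X_{n+1}-X_n=e^{\Delta(X_n)}(X_n-X_{n-1}).\tag{5}$$
A *front* is a strictly increasing solution on $\mathbb Z$ whose limits $X^-$ and $X^+$ lie in the interior of $J$. Its increments vanish at both ends, so $\Delta(X^-)>0>\Delta(X^+)$.

**Definition 3.** Let $x^-$ be an interior point of $J$ that is not a kink, with $\Delta(x^-)>0$. We say that $\Delta$ *scatters at $x^-$ over $(z_1,z_2)$* if two conditions hold. Every strictly increasing solution of (5) on $n\le0$ with limit $x^-$ extends to a front. Two of these fronts have upper limits $z_1<z_2$.

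Scattering means that the size of a migration depends on its phase relative to the sequence of days. We establish it in two cases.

**Proposition 3.** *Suppose $\Delta'$ jumps upward at every kink. Let $x^-$ be an interior point that is not a kink, with $\int_{x^-}^{\max J}(e^{\Delta}-1)<0$. If there is a kink $z>x^-$ with $\Delta(z)>0$, then $\Delta$ scatters at $x^-$.*

**Proposition 4.** *For all small $x^->0$, the function $\Delta(m)=-\log(4m)$ on $J=[x^-/2,\,0.9]$ scatters at $x^-$ over an interval containing $[0.68,\,11/16]$.*

### 5.3. Chains of Migrations

Suppose $\Delta$ scatters at $x^-$ over $(z_1,z_2)$, and fix $x^+\in(z_1,z_2)$. We close (2)–(3) with $m_0=m_N$ and one of two terminal conditions:
$$\text{(T1)}\quad\lambda_{N-1}=\Lambda e_*,\qquad\qquad\text{(T2)}\quad m_N=\bar m+e_* .$$
In (T2), $\bar m\in(x^+,z_2)$ is fixed and satisfies $|\Delta(\bar m)|<\frac43|\Delta(x^+)|$.

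Let $\mathcal E$ be the box of residuals with $|e_n|\le\eta/\Lambda$, $|e_n'|\le\eta$, and $|e_*|\le\eta$. Let $\mathcal X$ be the set of sequences $(m,\lambda)$ with all $m_n\in J$. Under (T2), also require $|\lambda_{N-1}-\Lambda|\le C_0$ in $\mathcal X$.

**Proposition 5.** *There is $C_0$ such that, for every small $\delta>0$, there are $D$ and $\eta>0$ for which the following holds when $\Lambda$ is sufficiently large. Put*
$$L^\pm=\lfloor2\Lambda/|\Delta(x^\pm)|\rfloor,\qquad W=\lfloor\eta\Lambda\rfloor .$$
*Then $L^\pm\ge2W\ge6D$. For a suitable $L_0$, take any schedule, any nonempty compact convex set $Y$ in a Euclidean space, and any continuous maps $E:\mathcal X\times Y\to\mathcal E$ and $F:\mathcal X\times Y\to Y$.*

*There is $(m,\lambda,y)\in\mathcal X\times Y$ with $y=F(m,\lambda,y)$ such that $(m,\lambda)$ solves the closed system with residuals $E(m,\lambda,y)$, and $m$ follows the schedule. Under (T2), also $m_n\le\bar m-\eta$ for $0<n<N$.*

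The formula for $L^\pm$ has a direct interpretation. A spell lasts until the accumulated cost gap between the routines equals the cost of switching there and back. The variable $y$ lets us solve for the rest of the full model at the same time.

## 6. Conclusion and Future Work

Correct foresight and a dislike of change do not ensure a stationary rush hour. Together with daily taste shocks, they can sustain fluctuations whose timing is largely arbitrary, although demand and supply never change.

These are existence results for strong inertia. In Theorem 1, almost everyone departs within two short intervals, because on a fine grid the variety of choices within a routine outweighs the advantage of any single slice outside it. We do not know whether chaos occurs with linear switching costs at empirically calibrated penalties. It also remains open whether any learning process selects the fluctuating equilibria.

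## Appendix. Proofs of the Main Results

### A.1. Results in Section 4

The proofs of the theorems use Propositions 2–5, which are proved independently in Section A.2.

#### Proof of Theorem 1

**Step 1: Choice of the intervals.** For a small $\zeta>0$, put $s_*=r+\zeta-R$ and $\hat a(m)=s_*+R(1-m)$. With $I(a,a')=\int_a^{a'}e^{\theta G}$ and a constant $C$, define
$$\Delta_0(m)=\log\frac{I(\hat a(m),r+\zeta)}{m}-\log\frac{I(s_*,\hat a(m))}{1-m}+C .$$
This function is $C^1$. Let $b_E=\theta(\alpha-\beta)$ and $b_L=\theta(\alpha+\gamma)$. At $m=\zeta/R$ we have $\hat a(m)=r$ and
$$\frac{\Delta_0'}{R}=\Big(\frac{b_L}{e^{b_L\zeta}-1}-\frac1\zeta\Big)+\Big(b_E+\frac{b_E}{e^{b_E(R-\zeta)}-1}-\frac1{R-\zeta}\Big).$$
The second bracket is less than $b_E$. The first tends to $-b_L/2<-b_E$ as $\zeta\to0$. We can therefore fix $\zeta$ and a compact interval $J\subset(\zeta/R,1/2)$ on which $\Delta_0'<0$. Choose $C$ so that $\Delta_0$ vanishes at the midpoint of $J$.

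Take the intervals $(s_*,s_*+\ell_A]$ and $(s_*+\ell_A,s_*+\ell_A+\ell_B]$. Choose their lengths so that the integral of $e^{\theta\alpha s}$ over the first is $e^C$ times that over the second. This is possible with $\ell_A,\ell_B\le\ell$ for any $\ell>0$. We fix a small $\ell$ in the next step.

**Step 2: Departures within a routine.** For a routine with slices $s_1<\dots<s_P$, consider
$$\nu_j:=a_j-a_{j-1}=\exp\big(\psi+\theta\alpha s_j-\theta G(a_j)\big),\qquad 1\le j\le P.\tag{6}$$
Solve this backward from $a_P$. Since $G$ is increasing, each $a_j$ with $j<P$ is continuous and strictly decreasing in $\psi$, and $a_0$ ranges over $(-\infty,a_P)$. Any endpoints $a_0<a_P$ thus determine a unique solution, continuously.

Let $s_h$ be the last slice at or before $s_*$. For $m\in J$ and small $o\ge0$, solve (6) on $A$ from $s_h$ to $s_h+R(1-m-o)$. Solve it on $B$ from that point to $s_h+R(1-o)$. Assign the flow $\nu_j/R$ to slice $s_j$.

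Within a routine, the ratios of the $\nu_j$ are bounded independently of small $\ell$ and $h$. Hence, for small $\ell$ and then small $h$, we have $\nu_j>h$ throughout $A$. Also, the last arrival from $A$ is later than every slice of $B$. If the queue is empty at $s_h$, the $a_j$ are therefore the true arrival times given by (1). By (6), the flows are proportional to $q=e^{-\theta f}$ within each routine.

For $o=0$, define
$$\Delta(m)=\log\frac{q(A)}{q(B)}=\psi_B-\psi_A+\log\frac{1-m}{m}.$$

**Step 3: $\Delta$ scatters.** As $h\to0$, we have $\max_j\nu_j\to0$. Equation (6) gives
$$e^{\psi}\sum_je^{\theta\alpha s_j}=\sum_j\nu_je^{\theta G(a_j)}.$$
The right side is a Riemann sum for $I(a_0,a_P)$. Thus $\Delta\to\Delta_0$ uniformly on $J$.

For small $h$, all arrivals from $A$ are early, while $a_0<r<a_P$ on $B$. On $B$, each $a_j$ with $j<P$ decreases strictly with $m$, so it crosses $r$ at most once. Away from these crossings, put
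$$\Pi_j=\prod_{i\le j}\big(1+\theta G'(a_i)\nu_i\big),\qquad \Sigma=\sum_{j=1}^P\Pi_{j-1}\nu_j .$$
Differentiating (6) in $m$ and telescoping gives $\Pi_P\dot a_P=\dot a_0+\Sigma\dot\psi$. Hence $\Delta$ is piecewise smooth, with
$$\Delta'=\frac R{\Sigma_B}+\frac{R\,\Pi_{P,A}}{\Sigma_A}-\frac1{m(1-m)}.$$
Since $\Pi_j=e^{\theta G(a_j)-\theta G(a_0)}(1+o(1))$ uniformly, the one-sided derivatives of $\Delta$ converge uniformly to $\Delta_0'$. So $\Delta$ is strictly decreasing for small $h$.

When an $a_j$ crosses $r$ as $m$ increases, $\theta G'(a_j)$ drops from $b_L$ to $b_E$. Then $\Sigma_B$ drops and $\Delta'$ jumps upward. These are the only kinks.

Fix interior points $x_1<x_2<x_3$ below the midpoint of $J$ with $\int_{x_1}^{\max J}(e^{\Delta_0}-1)<0$. For small $h$, the same inequality holds for $\Delta$, and $\Delta(x_3)>0$.

By (6), the share of $\sum_Be^{\theta\alpha s}$ contributed by slices with late arrival tends to
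$$I(r,r+\zeta)/I(\hat a(m),r+\zeta).$$
This limit differs at $m=x_2$ and $m=x_3$. Hence a crossing occurs in $[x_2,x_3]$ for small $h$. By Proposition 3, $\Delta$ scatters at any $x^-\in(x_1,x_2)$ that is not a kink. Choose $x^+$ in the scattering interval. Then $x^+-x^->x_3-x_2=:c_0$.

**Step 4: The equilibrium.** Travel costs are bounded independently of $h$, whereas $|A|,|B|\to\infty$. For small $h$, condition (4) thus holds for the costs of every distribution. Fix such an $h$, put $\Lambda=\theta\epsilon$, and take $\epsilon$ and then $N$ large.

Let $Y$ be the set of nonnegative flows $y_1,\dots,y_N$ on $\mathcal O$, each of total mass at most $6Mk$. Given $(m,\lambda,y)$, let $\hat\mu_n$ equal $y_n$ on $\mathcal O$. Define it on the routines by Step 2, with $m=m_n$ and $o=y_n(\mathcal O)$. For small $k$, the queue is empty at $s_h$.

Let $\mu$ be the response to the costs $f(\cdot,\hat\mu_n)$. Let $F$ be its restriction to $\mathcal O$, which lies in $Y$ by Proposition 2(a). Let $E$ consist of the residuals in Proposition 2(b) and $e_*=\tilde\lambda_{N-1}/\Lambda$.

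As $k\to0$, the difference $\log(q_n(A)/q_n(B))-\Delta(m_n)$ tends uniformly to zero. Also, $\tilde\lambda_{N-1}$ stays bounded because $1\le v_N\le M$. Thus $E$ takes values in $\mathcal E$ for large $\epsilon$.

Apply Proposition 5 with (T1). At the resulting point, Proposition 2(c) gives $\mu_n(B)=m_n$. The distributions $\mu_n$ and $\hat\mu_n$ agree on $\mathcal O$, have equal routine totals, and are both proportional to $q_n$ within each routine. They are therefore equal, and $\mu$ is an MUE following the schedule. ∎

#### Proof of Theorem 2

Let $A=\{1\}$, $B=\{2\}$, and $\Lambda=\epsilon$. Take $\Delta$ and $x^-<0.01$ from Proposition 4. We use Proposition 5 with $x^+=0.68$ and (T2), where $\bar m=11/16=1-1/R$. Set $c=\min\{\eta/3,1/10\}$ and
$$\alpha=\Lambda^2,\qquad(\alpha-\beta)R=c,\qquad(\alpha+\gamma)R=b:=4\alpha k^{-7},\qquad r=R\Big(1-\frac{2\alpha+5\Lambda}{b}\Big).$$
Subtracting a constant, write the travel cost as $G(a(s))-G(r)-\alpha(s-1)$. All estimates below are for $\Lambda\to\infty$, uniformly over horizons long enough for Proposition 2.

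**Step 1: Trial costs.** Let $Y$ be the box with coordinates $y_n^1,y_n^2,y_n^3$ for $1\le n<N$, and $y_N^1,y_N^3$. All lie in $[-c,c]$, except that $|y_N^3|\le C_0+\max_J|\Delta|+1$. Given $(m,\lambda,y)$, set
$$f_n(1)=y_n^1,\qquad f_n(3)=5\Lambda+y_n^3,$$
$$f_n(2)=\Delta(m_n)+y_n^2\quad(n<N),\qquad f_N(2)=y_N^1-\lambda_{N-1}+\log\frac{v_N(2)}{v_N(1)}.$$
Give slice $0$ and the slices $s\ge4$ their free-flow costs, which are at least $\alpha-c$.

Condition (4) holds, $f_N(2)=-\Lambda+O(1)$, and $\tilde\lambda_{N-1}=\lambda_{N-1}$. Let $\mu$ be the response.

**Step 2: Estimates for the response.** For $n\ge1$ we have $\mu_n=u_nq_nv_n$, where
$$u_n(s)=\sum_{s'}K(s,s')\mu_{n-1}(s')/v_{n-1}(s').$$
Both $u_n$ and $v_n$ change by a factor of at most $1/k$ between neighboring slices. Hence
$$\mu_n(s)/\mu_n(2)\le k^{-2|s-2|}q_n(s)/q_n(2).$$
This bound is $O(k^3)$ for $s=3$, and $e^{-\Lambda^2+O(\Lambda)}$ for $s=0$ and $s\ge4$. It also covers day $0$, since $\mu_0=\mu_N$. In particular, $o_n:=\mu_n(0)+\sum_{s\ge4}\mu_n(s)$ satisfies $bo_n\to0$.

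Consider any positive combination of the functions $s\mapsto k^{|s-s'|}$. The ratio of its values at $3$ and $2$ is $k(1-t)+t/k$, where $t$ is the share of the terms $s'\ge3$ in its value at $2$.

For $u_n$, we have $t\le\sum_{s\ge3}\mu_{n-1}(s)/\mu_{n-1}(2)=O(k^3)$. For $v_n$ with $n<N$, we have $t\le\sum_{s\ge3}q_{n+1}(s)/q_{n+1}(2)=O(k^5)$. Finally, $v_N=1+O(k)$. It follows that
$$\frac{\mu_n(3)}{\mu_n(2)}=k^2\Gamma_ne^{f_n(2)-f_n(3)},\qquad\Gamma_n=1+O(k)\ \ (n<N),\qquad\Gamma_N=\frac{1+O(k)}k.\tag{7}$$
Put $\chi_n=\log\big(1+(f_n(3)-f_n(2))/\alpha\big)$, which is $O(1/\Lambda)$.

**Step 3: The fixed point.** Define $F$ by
$$y_n^1\leftarrow c\big(\max\{\mu_n(1),1/R\}-r/R\big)\qquad(n\le N),$$
$$y_n^3\leftarrow-bo_n,\qquad y_n^2\leftarrow-bo_n-\log\Gamma_n+\chi_n\qquad(n<N),$$
$$y_N^3\leftarrow f_N(2)-\Delta(m_N)+\log\Gamma_N-\chi_N .$$
Let $E$ consist of the residuals in Proposition 2(b) and $e_*=y_N^3/b-\mu_N(3)$.

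By Step 2, $F$ takes values in $Y$. Moreover, $|e'_n|\le2c+O(k)$ and $e_n,e_*=O(k)$, so $E$ takes values in $\mathcal E$.

Take the point given by Proposition 5. By Proposition 2(c), $\mu_n(2)=m_n$. The fixed-point equations and (7) give
$$b\mu_n(3)=\alpha e^{\chi_n}=\alpha+f_n(3)-f_n(2)\qquad(1\le n\le N).\tag{8}$$

**Step 4: The trial costs are the true costs.** Let $\iota_n=[1/R-\mu_n(1)]_+$ be the idle capacity in slice $1$. We claim that
$$y_n^3=b(\iota_n-o_n).\tag{9}$$
For $n<N$, we have $m_n\le\bar m-\eta$. Hence $\iota_n=0$, and (9) holds.

For $n=N$, put $w=e^{\lambda_{N-1}-\Lambda}$. Equation (2) gives $w/(1+w)\le\bar m+o(1)$, so $w\le11/5+o(1)$. Therefore
$$y_N^3=y_N^1-\log w+\log(4\bar m)+o(1)\ge\log(5/4)-c-o(1)>0 .$$
Condition (T2) now gives $1/R-\mu_N(1)=y_N^3/b+o_N>0$, which proves (9).

By (1), the arrival times on day $n$ are
$$a(1)=R(\mu_n(1)+\iota_n)<r,\qquad a(3)=R(1-o_n+\iota_n),\qquad a(2)=a(3)-R\mu_n(3).$$
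Since $a(3)\to16/5$ and $o_n\to0$, there is no queue in the slices $s\ge4$. The true cost of slice $1$ is $y_n^1$. By (8) and (9),
$$(\alpha+\gamma)(a(3)-r)=2\alpha+f_n(3)>0,\qquad(\alpha+\gamma)(a(2)-r)=\alpha+f_n(2)>0 .$$
So the true costs of slices $2$ and $3$ are $f_n(2)$ and $f_n(3)$. Thus $\mu$ is an MUE following the schedule. ∎

#### Proof of Corollary 1

First use spell lengths within $1$ of $L^\pm$. For a given $p$, these produce every horizon within $2p-1$ of $2L_0+pL^-+(p-1)L^+$. For large $p$, consecutive ranges overlap. Hence every large $N$ has such a schedule, with $p$ of order $N$.

Each of $\tau_2,\dots,\tau_{2p-1}$ can independently be postponed by $2D$, because $2D+1\le W$. This gives $2^{2p-2}$ schedules. If $\tau_i$ is postponed in exactly one of two schedules, the corresponding MUEs are near different levels on day $\tau_i+D$. The last assertion holds because spell lengths are bounded and exceed $2D$. ∎

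#### Proof of Proposition 1

Let distributions $\mu,\mu'$ have delays $T,T'$, and suppose $U=\{s:T'(s)>T(s)\}$ is nonempty. On $U$ we have $T'>0$, so (1) gives
$$(T'-T)(s)-(T'-T)(s-h)\le R(\mu'-\mu)(s).$$
Summed over a maximal run of consecutive slices in $U$, the left side is positive. Hence
$$\mu'(U)>\mu(U).\tag{10}$$

(a) Without switching costs, every day is a one-day logit equilibrium. Suppose two such equilibria have $U\ne\emptyset$. Passing from $T$ to $T'$ raises costs on $U$ and weakly lowers them elsewhere. No type's share of $U$ increases, contradicting (10).

(b) Let $s,s'$ be a commuter's slices on two consecutive days in $\{1,\dots,N\}$, with delay profiles $T,T'$. By the triangle inequality, using $s$ on both days, or $s'$ on both days, does not raise her switching cost. Optimality gives
$$f(s,T)\le f(s',T),\qquad f(s',T')\le f(s,T').$$
These inequalities are symmetric in the two days. If $T\ne T'$, we may thus assume $U\ne\emptyset$. A commuter with $s\notin U$ and $s'\in U$ would have
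$$f(s,T')\le f(s,T)\le f(s',T)<f(s',T'),$$
which is impossible. So $\mu'(U)\le\mu(U)$, contradicting (10).

The delays are therefore constant, and the two inequalities show that each commuter's daily cost is constant. Comparing her plan with an immediate, permanent move to her best slice gives the bound $(\max d)/N$. ∎

### A.2. Results in Section 5

#### Proof of Proposition 2

Given today's slice, the probability of a continuation is proportional to the product of its factors $K$ and $q$, times $v_N$.

Suppose a commuter is in routine $Z\in\{A,B\}$ on day $n$. Consider continuations that spend the next $t$ days in $\mathcal O$ and then enter a routine or reach the end of the horizon. We bound their total weight using (4):

- The first step contributes at most $Mk\,q_{n+1}(Z)/4$.
- Each later step within $\mathcal O$, to day $i$, contributes at most $(1+Mk)q_i(Z)/4\le q_i(Z)/2$.
- The rest contributes at most $2v_{n+t}(Z)$. Indeed, the factor $K$ into a routine slice is at most $k$ from $\mathcal O$ and at least $k$ from $Z$. At the end of the horizon, $v_N\le2$ on $\mathcal O$ and $v_N(Z)\ge1$.

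Staying in $Z$ shows that $v_n(Z)\ge q_{n+1}(Z)\cdots q_{n+t}(Z)\,v_{n+t}(Z)$. Such an excursion therefore has probability at most $Mk2^{-t}$. In particular, $\pi_n(\mathcal O|Z)\le Mk$. The probability of being in $\mathcal O$ on a given day, after an earlier visit to a routine, is at most $\sum_t tMk2^{-t}=2Mk$.

Now compare staying in $\mathcal O$ on days $0,\dots,N$ with moving at once to $A$. The same bounds show that staying has conditional probability at most $2^{1-N}/\min K\le1/2$. Hence $\mu_N(\mathcal O)\le2Mk+\mu_0(\mathcal O)/2$. This gives $\mu_0(\mathcal O)\le4Mk$, and then $\mu_n(\mathcal O)\le6Mk$. Proportionality within routines follows from the policy formula. This proves (a).

For (b), the definition of $v_n$ gives
$$v_n(A)\big(1-\pi_n(\mathcal O|A)\big)=q_{n+1}(A)v_{n+1}(A)+k\,q_{n+1}(B)v_{n+1}(B),$$
and the same identity holds with $A$ and $B$ exchanged. Up to errors $O(Mk)$, it follows that
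$$\log\frac{v_n(B)}{v_n(A)}=\kappa(\tilde\lambda_n),\qquad\pi_n(B|A)=\sigma(\tilde\lambda_n-\Lambda),\qquad\pi_n(A|B)=\sigma(-\tilde\lambda_n-\Lambda).$$
Together with (a), these yield (b).

For (c), backward induction in (3) gives $\lambda=\tilde\lambda$. By (2), each day multiplies $m_n-\tilde m_n$ by $\sigma(\lambda_n+\Lambda)-\sigma(\lambda_n-\Lambda)\in(0,1)$. The differences on days $0$ and $N$ are equal, so all differences vanish. ∎

The remaining proofs need a local description of fronts.

**Lemma 1.** *Let $x$ be an interior point of $J$ with $\Delta(x)<0$.*

*(a) There is a strictly increasing $C^1$ map $g_x$ on a left neighborhood of $x$ whose orbits are exactly the increasing solutions of (5) that start there and converge to $x$. If $x$ is not a kink, such solutions with limits near $x$ are continuously parametrized by their limit and their small first increment.*

*(b) If an increasing solution converges to $x$, then solutions with nearby initial pairs also converge, locally uniformly, to interior points.*

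*The mirror statements hold as $n\to-\infty$ when $\Delta(x)>0$.*

*Proof.* If $x$ is a kink, use a smooth extension of the left branch of $\Delta$. Put $\xi_n=X_n-x$ and $j=X_1-X_0$. A solution converges to $x$ exactly when
$$\xi_n=-j\sum_{i\ge n}\exp\Big(\sum_{l=1}^i\Delta(x+\xi_l)\Big),\qquad n\ge0 .$$
On a small ball in $\ell^\infty$, the summands decay geometrically. The right side is therefore $C^1$ in $(x,j,\xi)$, with derivative $O(j)$ in $\xi$. For small $j$ it has a unique fixed point in the ball, which is $C^1$ in $(x,j)$.

At $j=0$, we have $\partial_j\xi_0=-1/(1-e^{\Delta(x)})$ and $\partial_j\xi_1=e^{\Delta(x)}\partial_j\xi_0$. Eliminating $j$ proves (a).

For (b), nearby solutions come close to $x$ with a small increment after a common number of steps. Their increments then shrink geometrically, so they remain close to $x$.

The substitution $X_n\mapsto1-X_{-n}$, $\Delta(m)\mapsto-\Delta(1-m)$ gives the mirror statements. ∎

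When $\Delta(x^-)>0$, the solutions leaving $x^-$ can be arranged in one continuous function $X(t)$. Take one of them with $X_0$ near $x^-$, and map $[-1,0]$ increasingly onto $[X_{-1},X_0]$. Extend backward by Lemma 1 and forward by (5). Then $X$ is strictly increasing on $(-\infty,0]$, and each $(X(t+n))_n$ is an increasing solution with lower limit $x^-$.

#### Proof of Proposition 3

Extend $\Delta$ as a constant beyond $\max J$. An increasing solution leaving $x^-$ satisfies
$$0<X_{n+1}-X_n=\sum_{i\le n}(X_i-X_{i-1})(e^{\Delta(X_i)}-1)\le\int_{x^-}^{X_n}(e^\Delta-1).$$
The integral is negative when its upper limit is near or above $\max J$. Every such solution is therefore a front.

Suppose all these fronts have the same upper limit $u$. Then $u>z$. By Dini's theorem, $X(t)\to u$ as $t\to\infty$.

**The function $X$ is strictly increasing.** Let $\mathcal T$ be the set of $\tau>0$ such that $X(t+\tau)>X(t)$ for all $t$. It contains $1$.

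The set $\mathcal T$ is open. The inequality holds for very negative $t$, persists on compact intervals under small changes of $\tau$, and propagates to large $t$ through the increasing map $g_u$.

It is also closed in $(0,\infty)$. At a limit point, the weak inequality holds everywhere. Write (5) as
$$X(t+1)+e^{\Delta(X(t))}X(t-1)=\big(1+e^{\Delta(X(t))}\big)X(t).$$
Equality $X(t+\tau)=X(t)$ would force equality at $t-1$, then at $t-2$, and so on. This contradicts strict monotonicity near $-\infty$. Hence $\mathcal T=(0,\infty)$.

**A corner cannot disappear.** The relation $g(X(t))=X(t+1)$ now defines an increasing homeomorphism of $(x^-,u)$. By Lemma 1, it is $C^1$ near both endpoints. It satisfies
$$g(m)+e^{\Delta(m)}g^{-1}(m)=(1+e^{\Delta(m)})m .$$
Since $g$ and $g^{-1}$ are increasing and $\Delta$ is Lipschitz, both are Lipschitz. By induction from the left endpoint, the identity shows that $g$ has one-sided derivatives everywhere. They are positive because $g^{-1}$ is Lipschitz. With $m'=g^{-1}(m)$,
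$$g'_+(m)-g'_-(m)=e^{\Delta(m)}\Big[\frac1{g'_-(m')}-\frac1{g'_+(m')}+(m-m')\big(\Delta'_+(m)-\Delta'_-(m)\big)\Big].$$
Induction gives $g'_+\ge g'_-$ everywhere. The inequality is strict at $z$, and hence at all its forward images. These images converge to $u$, near which $g$ is $C^1$. This is a contradiction. ∎

#### Proof of Proposition 4

Put $Z_n=4X_n$ and $j_n=Z_{n+1}-Z_n$. For positive increasing solutions, (5) reads
$$j_n=j_{n-1}/Z_n=1-Z_{n-1}/Z_n<1 .$$
If the solution reaches $2$, its first term $z\ge2$ is below $3$. The remaining increments total less than $1/(z-1)$. Thus $Z^+<7/2$, and all increasing solutions leaving $x^-$ are fronts in $J$.

Fix $z\in(0,1)$. When $4x^-<z$, continuity of $X(t)$ gives a front with $Z_0=z$. Along it, $j_{-i}\le z^i$ and $Z_{n-1}=Z_n(1-j_n)$. Therefore
$$4x^-\ge Z_{-1}\prod_{i\ge1}(1-z^i).$$
As $x^-\to0$, it follows that $Z_{-1}\to0$ and $Z_1\to z+1$.

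For $z=1/2$, the terms $Z_1,Z_2,Z_3$ tend to $3/2,\ 13/6,\ 193/78$. Hence
$$Z^+\le Z_3+\frac{j_2}{Z_3-1}\longrightarrow\frac{193}{78}+\frac{24}{115}<2.69 .$$

The recursion started from $(1,2)$ continues with $5/2$, $27/10$, and $27/10+2/27>2.77$. So for a fixed $z$ close to $1$ and all small $x^-$, we have $Z^+>2.77$.

Finally, $2.69/4<0.68<11/16<2.77/4$. ∎

#### Proof of Proposition 5

**Step 1: A rectangle of fronts.** Put $\phi_\pm(m)=1-\Delta(m)/\Delta(x^\pm)$. Each function is strictly monotone and vanishes at $x^\pm$. Choose $[u_1,u_2]\subset(z_1,z_2)$ on which $|\phi_+|<1/3$, with $x^+$ in its interior. Under (T2), include $\bar m$ in its interior as well.

By Lemma 1, fronts with lower limit $x$ near $x^-$ are continuously parametrized, up to a shift of index, by $x$ and a small increment $j=X_0-X_{-1}$. Their upper limits are continuous in $(x,j)$. By scattering, there is an interval of positive $j$ on which $X^+(x^-,j)$ stays in $[u_1,u_2]$ and takes the values $u_1,u_2$ at the two ends.

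Multiply this interval by a small interval centered at $x^-$ to obtain a rectangle $\Omega$. We have $|\phi_\pm(X^\pm)|\le1/3$ on $\Omega$. The function $\phi_-(X^-)$ has strictly opposite signs on the two $x$-faces. The function $\phi_+(X^+)$ has strictly opposite signs on the two $j$-faces. The fronts converge to their limits uniformly on $\Omega$.

Under (T1), put $L_0=\lfloor L^+/2\rfloor$. Under (T2), fix $L_0$, independently of $\Lambda$, so that $X_{L_0}-\bar m$ has strictly opposite signs on the $j$-faces.

**Step 2: One migration with residuals.** With $w_n=e^{\lambda_n-\Lambda}$, equations (2)–(3) become
$$m_{n+1}=m_n+\frac{(1-m_n)w_n}{1+w_n}-\frac{m_nk^2}{w_n+k^2}+e_n,\qquad w_{n-1}=e^{e'_n-\Delta(m_n)}\frac{w_n+k^2}{1+w_n}.\tag{11}$$
For $k=0$ and zero residuals, each front solves (11) with
$$w_n^X=\frac{X_{n+1}-X_n}{1-X_{n+1}}.$$
The first equation is affine in $m_n$, and the second is fractional linear in $w_n$. They can be solved uniquely and continuously in either time direction near a finite part of a front. The same is true when $w$ is small and at least $k^{3/2}$.

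Start from $(X_0,w_0^X)$ and solve (11) with any residuals in $\mathcal E$. Continue for at most $L^+/2+W+1$ steps forward and $L^-/2+W+1$ steps backward. Fix a small $\varrho>0$. We claim that, for small $\eta$ and large $\Lambda$, this solution exists and
$$|m_n-X_n|\le\varrho .\tag{12}$$
We also claim that, whenever $n$ is within $W+2$ of $\pm L^\pm/2$,
$$\lambda_n/\Lambda=\phi_\pm(X^\pm)+O(\varrho).\tag{13}$$
The implied constants depend only on $\Delta$ and $\Omega$.

Choose $n_1$ such that $|X_n-X^\pm|$ and $w_n^X$ are below $\varrho^2$ for $\pm n\ge n_1$. On $|n|\le n_1$, the solution converges uniformly to the front as $\eta,k\to0$.

Beyond $n_1$, suppose that $|m_n-X^+|\le\varrho/2$ and $k^{3/2}\le w_n\le\varrho$. Then (11) gives
$$\log(w_{n+1}/w_n)=\Delta(X^+)+O(\varrho),\qquad m_{n+1}-m_n=O(w_n+k^{1/2}+\eta/\Lambda).$$
So $w_n$ decreases geometrically. The total movement of $m_n$ over $O(\Lambda)$ steps is $O(\varrho^2+\Lambda k^{1/2}+\eta)$, which can be made less than $\varrho/4$. Since $|\phi_+(X^+)|\le1/3$, we also have
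$$\log w_n\ge-\big(\tfrac43+O(\varrho)\big)\Lambda>-\tfrac32\Lambda .$$
The assumed bounds therefore persist. Summing the logarithmic increments proves (13) at the forward end. The backward end is treated in the same way, with $X^-$ in place of $X^+$.

Call this solution a *rising piece*. Equations (2)–(3) keep their form under $m\mapsto1-m$, $\lambda\mapsto-\lambda$, $\Delta(m)\mapsto-\Delta(1-m)$. Applying the construction to the front $1-X_{-n}$ gives a *falling piece*. It stays within $\varrho$ of $X_{-n}$. At its high and low ends, $\lambda/\Lambda=-\phi_\pm(X^\pm)+O(\varrho)$, respectively.

**Step 3: Matching the pieces.** Center a falling piece at each odd-numbered $\tau_i$ and a rising piece at each even-numbered one. Give each piece its own parameter $\omega_i\in\Omega$. Let neighboring pieces meet on day $\lfloor(\tau_i+\tau_{i+1})/2\rfloor$.

Using the earlier piece on each meeting day gives a sequence $(m,\lambda)$ that depends continuously on $(\omega,e)$. It lies in $\mathcal X$. Under (T2), the bound $C_0$ exists because $L_0$ is fixed and $w^X_{L_0-1}$ is bounded above and away from zero on $\Omega$.

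At a meeting day, let $(m',\lambda')$ be the value of the rising piece and $(m'',\lambda'')$ that of the falling piece. Let $\phi$ be $\phi_-$ in a low spell and $\phi_+$ in a high spell. Assign to these two ends the numbers
$$Q'=\frac{\lambda'-\lambda''}\Lambda+\phi(m')-\phi(m''),\qquad Q''=\frac{\lambda'-\lambda''}\Lambda-\phi(m')+\phi(m'').$$
Both vanish exactly when the pieces match. By (12)–(13), each equals $2\phi_\pm(X^\pm)+O(\varrho)$, where $X$ is the front of *its own* piece.

At the outer ends, under (T1), use
$$Q_N=\lambda_{N-1}/\Lambda-e_*,\qquad Q_0=Q_N+\phi_+(m_0)-\phi_+(m_N).$$
Each equals $\phi_+(X^+)+O(\varrho)$ for its own piece. Under (T2), use
$$Q_N=m_N-\bar m-e_*,\qquad Q_0=m_0-\bar m-e_* .$$
Each equals $X_{L_0}-\bar m+O(\varrho)$ for its own piece. In both cases, $Q_0=Q_N=0$ is equivalent to the closing conditions.

Take $\varrho$ small. The low-end number of each piece then has strictly opposite signs on the $x$-faces of its rectangle. Its high-end number has strictly opposite signs on the $j$-faces. These signs hold for all values of the other variables.

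We now use the Poincaré–Miranda argument. Define a continuous self-map of $\Omega^{2p}\times\mathcal E\times Y$ as follows. Add $\pm Q$ to each coordinate of $\omega$, with the sign that points inward on its faces, and project back onto its interval. Replace $(e,y)$ by $(E,F)$. Brouwer's theorem gives a fixed point. No coordinate of $\omega$ can lie on a face there, so every $Q$ vanishes. We obtain a solution of the closed system.

**Step 4: The solution follows the schedule.** At every meeting day, $\phi_\pm(X^\pm)=O(\varrho)$ for both pieces. For small $\varrho\le\delta/3$, this gives $|X^\pm-x^\pm|\le\delta/3$. Choose $D$ so that $|X_{\pm n}-X^\pm|\le\delta/3$ on $\Omega$ for all $n\ge D$. By (12), $m$ follows the schedule. For small $\eta$ and large $\Lambda$, we also have $L^\pm\ge2W\ge6D$.

Under (T2), the inner pieces stay below $X^++\varrho$, which approaches $x^+<\bar m$ as $\varrho\to0$. The two outer pieces have $X_{L_0}=\bar m+O(\varrho)$. Except on days $0$ and $N$, they stay below $X_{L_0-1}+\varrho$. Since $X_{L_0}-X_{L_0-1}$ is bounded away from zero on $\Omega$, small $\varrho$ and $\eta$ give $m_n\le\bar m-\eta$ for $0<n<N$. ∎
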